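# Homophily Suffices for Relational Learning with One Network

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a non-asymptotic analysis of relational learning from one labeled network, with no assumption on degrees, clique sizes, decay of correlations or curvature. The only structural condition is homophily: interactions favor agreement of labels. For a family of $N$ homophilous Markov networks, we prove that $\Theta(\varepsilon^{-3}\log N)$ nodes are sufficient, and in the worst case necessary, to learn the conditional distributions of the labels within expected average error $\varepsilon$. For a log-linear template with $r$ parameters, $\log N$ is replaced by $r$ times a logarithm, and the strength of the interactions enters only through that logarithm. For binary labels we also prove a probably approximately correct (PAC) bound of order $\varepsilon^{-4}\log(N/\delta)$ for maximum likelihood estimation (MLE). Without homophily, even two pairwise models may be impossible to learn. With homophily, maximum pseudolikelihood can still fail on a model with four parameters. The proofs rest on a new inequality, which shows that hiding a few labels of a homophilous network changes its conditional distributions very little.

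## 1 Introduction

Statistical relational learning often works with a single social, citation or web network. A model is fitted to the labels of this network and then used to predict labels in the same network (Macskassy and Provost, 2007). Links help prediction largely because linked nodes tend to agree. This property, homophily, is built into associative Markov networks (Taskar et al., 2004), ferromagnetic Ising and Potts models, and many Markov logic networks (Richardson and Domingos, 2006). Since all labels are dependent, it is not clear how much one network can teach.

Existing answers restrict the amount of dependence. Xiang and Neville (2011) gave an asymptotic analysis under bounded degree and weak dependence. He and Zhang (2014) gave a PAC bound for MLE that assumes maximal degree $d$, no correlation beyond distance $\lambda^*$, and a lower bound on curvature. Their sample size contains the factor $d^{\lambda^*}$, which can exceed the size of a network that has hubs or a small diameter. On lattices, consistency holds without weak dependence (Comets, 1992).

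A second line of work analyzes the maximum pseudolikelihood estimator (MPLE) of Besag (1975) for one sample of an Ising or Potts model (Chatterjee, 2007a; Ghosal and Mukherjee, 2020; Mukherjee et al., 2026). The results closest to ours are those of Dagan et al. (2021a, 2021b), who bound the error by the metric entropy of an arbitrary family of Ising models. They allow both signs of interaction and low temperatures. However, their constants are exponential in the *width*, the largest total interaction at a node, and for parameter recovery exponential dependence is unavoidable (Santhanam and Wainwright, 2012). In a relational template the weights are tied, so the width grows with the degree. Attractive interactions have been exploited when many independent samples are available (Bresler et al., 2019; Lauritzen et al., 2021).

In this paper we restrict the sign of the dependence and leave its amount free. We learn the conditional distribution of each label given the others, which is what a relational classifier uses. Let $n$ be the number of nodes and $k$ the metric entropy of the family. Our results are as follows.

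- On every graph, every homophilous family can be learned with expected error $O((k/n)^{1/3})$. This rate is minimax optimal, whereas the rate for independent labels is $(k/n)^{1/2}$.
- For binary labels, the same bound holds when only a random set of nodes is labeled, with $n$ replaced by the number of labels.
- For binary labels, MLE has error $O(((k+\log(1/\delta))/n)^{1/4})$ with probability $1-\delta$.
- Homophily cannot be dropped, and MLE cannot be replaced by MPLE.

To our knowledge, these are the first guarantees from one network that allow arbitrary graphs together with interactions of arbitrary order and strength.

## 2 Problem Formulation

### 2.1 Basic Setup

Let $V$ be a set of $n$ nodes, each carrying one of $q$ labels. We are given a family $\{P_\theta:\theta\in\Theta\}$ of strictly positive distributions on labelings, and we observe one labeling $y\sim P_{\theta^*}$ with $\theta^*\in\Theta$. The main example is a Markov network with clique set $C_G$ and fixed attributes $x$:

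$$P_\theta(y)=\frac1{Z(\theta)}\exp\Big\{\Big\langle\theta,\sum_{c\in C_G}\phi(x_c,y_c)\Big\rangle\Big\},\qquad \theta\in\Theta\subseteq\mathbb R^r. \tag{1}$$

Except in Assumption 2.1 and Theorem 4.3, labels are in $\{0,1\}$. For a distribution $P$, a node $v$ and a set $U\subseteq V\setminus\{v\}$ of hidden nodes, write

$$P_v^U=P\big(y_v=1\mid y_{V\setminus(U\cup\{v\})}\big),\qquad P_v=P_v^{\emptyset}.$$

These are functions of $y_{-v}$, the labels of the nodes other than $v$. An *$s$-random* subset of a set contains each element independently with probability $s$.

Table 1: Notation

| Symbol | Meaning |
|---|---|
| $n$, $q$, $r$ | numbers of nodes, label values and parameters |
| $P_v^U$ | conditional probability of $y_v=1$ with $U$ hidden |
| $\mathrm{err}$ | average error of the estimated conditional distributions |
| $\Theta_0$, $N$, $k$ | a cover of $\Theta$, its size, and $1+\log N$ |
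| $Q$ | uniform mixture of the models in $\Theta_0$ |
| $b_t$ | average effect of hiding labels at a rate below $t$ |

### 2.2 Definitions and Assumptions

**Definition 2.1 (Error).** *A learning rule maps $y$ to estimates $\hat P=(\hat P_v)_{v\in V}$. Its error with respect to $P$ is*

$$\mathrm{err}(\hat P,P)=\frac1n\sum_{v\in V}|\hat P_v-P_v|.$$

*For $q>2$, the absolute difference is replaced by the total variation distance between distributions on labels. The rule is leave-one-out if each $\hat P_v$ depends only on $y_{-v}$.*

A parameter estimate $\hat\theta$ gives the rule $\hat P_v=(P_{\hat\theta})_v$. A leave-one-out rule gives a classifier for a held-out node. For a uniformly chosen node, its misclassification probability exceeds that of the Bayes classifier by at most $2\,\mathbb E\,\mathrm{err}$.

**Definition 2.2 (Complexity).** *Let $\Theta_0\subseteq\Theta$ be a smallest set such that every $\theta\in\Theta$ has some $\theta'\in\Theta_0$ with $\max_y|\log P_\theta(y)-\log P_{\theta'}(y)|\leqslant 1/n$. Put $N=|\Theta_0|$, which we take to be finite, and*

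$$k=1+\log N,\qquad Q=\frac1N\sum_{\theta\in\Theta_0}P_\theta .$$

Thus $P_\theta\leqslant e^kQ$ for every $\theta\in\Theta$. A finite family has $k\leqslant1+\log|\Theta|$, however strong its interactions are.

In model (1), suppose that $\|\theta\|_1\leqslant B$ on $\Theta$ and that all feature elements are at most $\phi_{max}$ in magnitude. Then $\log P_\theta(y)$ is $2|C_G|\phi_{max}$-Lipschitz in $\theta$ for the $\ell_1$ norm. The volume bound for covering numbers gives

$$k\leqslant 1+r\log\big(1+4nB|C_G|\phi_{max}\big). \tag{2}$$

**Assumption 2.1 (Homophily).** *For every model $P$ in the family, all distinct nodes $u,v$, all labels $a,b$ and every labeling $\xi$ of the other nodes,*

$$P(a,a,\xi)\,P(b,b,\xi)\geqslant P(a,b,\xi)\,P(b,a,\xi),$$

*where the first two arguments are $y_u$ and $y_v$.*

The condition is preserved under products, so it is enough to check it for each potential of the template. It allows arbitrary node potentials, nonnegative Ising or Potts couplings, and nonnegative rewards for a clique of any size taking a common label.

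For binary labels, the condition says that each $P_v$ is nondecreasing in $y_{-v}$. It is then equivalent to log-supermodularity, also called $\mathrm{MTP}_2$. We use one published fact about it.

**Fact 2.1 (Karlin and Rinott, 1980).** *If a strictly positive distribution on $\{0,1\}^V$ is homophilous, then so are its marginal on any set of nodes and its conditional given the labels of any set of nodes.*

### 2.3 The Road Map

Reveal the labels in a random order. By the chain rule, the mixture $Q$ predicts each label from the earlier ones almost as well as the true model does, with total squared error $O(k)$. This step is classical (Barron, 1987; Yang and Barron, 1999), and a similar averaging over random observations appears in Montanari (2008). It shows that $Q_v^U$ is close to $P_v^U$ when a small random fraction of the labels is hidden.

The difficulty is to pass from $P_v^U$ to $P_v$. For a general model this is impossible: under a global parity interaction, hiding one label destroys the information in all the others. Section 3 shows that homophily excludes such behavior, with constants that do not depend on the model. Section 4 balances the two errors and proves that the resulting rate is optimal.

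## 3 Analysis of Hidden Labels

Throughout this section $P$ is a strictly positive homophilous distribution on $\{0,1\}^V$, and $\mathbb E$ is the expectation over $y\sim P$. For $0<t\leqslant1$, we want to bound

$$b_t(y)=\frac1{nt}\sum_{v\in V}\int_0^t\mathbb E_U\,|P_v-P_v^U|\,ds,$$

where $U$ is an $s$-random subset of $V\setminus\{v\}$. We first bound the effect of hiding one label, then prove a concentration inequality, and finally derive bounds on the mean and the tail of $b_t$.

**Lemma 3.1 (Total Influence).**

$$\sum_{v\in V}\sum_{u\neq v}\mathbb E\,\big|P_v-P_v^{\{u\}}\big|\leqslant\frac n2 .$$

**Proof**

Let $y^v$ be $y$ with the label of $v$ flipped. Define vectors $f_v$, indexed by labelings, by

$$f_v(y)=(2y_v-1)\sqrt{P(y^v)} .$$

Each $f_v$ has Euclidean norm one.

Fix $u\neq v$. For a labeling $\xi$ of the other nodes, let $a,b,c,d$ be the probabilities of $(y_u,y_v,\xi)$ with $(y_u,y_v)=(0,0),(1,0),(0,1),(1,1)$, respectively. Summing over these four points gives

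$$\langle f_u,f_v\rangle=-2\sum_\xi\big(\sqrt{ad}-\sqrt{bc}\big).$$

By homophily $ad\geqslant bc$. A direct calculation, followed by $\sqrt{ad}+\sqrt{bc}\leqslant(a+b+c+d)/2$, gives

$$\mathbb E\,\big|P_v-P_v^{\{u\}}\big|=\sum_\xi\frac{2(ad-bc)}{a+b+c+d}\leqslant\sum_\xi\big(\sqrt{ad}-\sqrt{bc}\big)=-\frac12\langle f_u,f_v\rangle .$$

The lemma follows from $0\leqslant\|\sum_vf_v\|^2=n+\sum_v\sum_{u\neq v}\langle f_u,f_v\rangle$. □

The constant $1/2$ is approached by disjoint pairs of strongly coupled unbiased labels. The lemma is a discrete counterpart of a known fact about attractive Gaussian models, whose matrix of partial correlations has spectral radius below one (Malioutov et al., 2006).

The next proof uses the differential inequality method of Chatterjee (2007b), with monotonicity in place of a bound on the interactions.

**Lemma 3.2 (Residual Sums).** *Let $S=\sum_{v\in V}(y_v-P_v)$. For every real $\lambda$,*

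$$\mathbb E\,e^{\lambda S}\leqslant e^{\lambda^2n/8}.$$

**Proof**

Flipping all labels preserves homophily and changes the sign of $S$, so we may take $\lambda\geqslant0$. Fix $v$ and $y_{-v}$, and let $S^0,S^1$ be the values of $S$ at $y_v=0,1$. Raising $y_v$ cannot lower any $P_u$, so $S^1-S^0\leqslant1$.

Weighting the conditional law of $y_v$ by $e^{\lambda S}$ therefore raises its log-odds by at most $\lambda$, and its mean by at most $\lambda/4$. That is,

$$\mathbb E\big[(y_v-P_v)e^{\lambda S}\mid y_{-v}\big]\leqslant\frac\lambda4\,\mathbb E\big[e^{\lambda S}\mid y_{-v}\big].$$

Taking expectations and summing over $v$ gives $\frac{d}{d\lambda}\log\mathbb Ee^{\lambda S}\leqslant\lambda n/4$. Integrating from $0$ proves the lemma. □

**Theorem 3.1 (Hidden Labels Bound).** *For $0<t\leqslant1$,*

$$\mathbb E\,b_t\leqslant t/2. \tag{3}$$

*For $0<t\leqslant1/2$ and $\beta>0$,*

$$\mathbb P[b_t\geqslant\beta]\leqslant\exp\Big(-\frac{n\beta^2}{32}+\frac{nt}4\Big). \tag{4}$$

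**Proof**

We begin with (3). Let

$$g(s)=\sum_v\sum_{u\neq v}\mathbb E_U\,\mathbb E\,\big|P_v^U-P_v^{U\cup\{u\}}\big|,$$

where $U$ is an $s$-random subset of $V\setminus\{u,v\}$. Let $R$ be a $(1-s)$-random subset of $V$. By Fact 2.1, Lemma 3.1 applies to the marginal of $P$ on $R$. A given pair lies in $R$ with probability $(1-s)^2$, so averaging the lemma over $R$ gives

$$(1-s)^2g(s)\leqslant(1-s)\,n/2 .$$

Now hide the nodes other than $v$ one by one, at independent uniform times in $[0,1]$. The set hidden by time $s$ is $s$-random. The triangle inequality along this process gives

$$\sum_v\mathbb E_U\,\mathbb E\,|P_v-P_v^U|\leqslant\int_0^sg(s')\,ds'\leqslant\frac n2\log\frac1{1-s}.$$

Hence

$$\mathbb E\,b_t\leqslant\frac1{2t}\int_0^t\log\frac1{1-s}\,ds=\frac12\sum_{j\geqslant1}\frac{t^j}{j(j+1)}\leqslant\frac t2 .$$

We turn to (4). Fix $U\subseteq V$, and put $R=V\setminus U$ and $X_U=\sum_{v\in R}|P_v-P_v^U|$. For $A\subseteq U$ let

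$$S^A=\sum_{v\in R}(y_v-P_v^A).$$

Given the labels on $U\setminus A$, the law of $y_R$ is homophilous by Fact 2.1, and $S^A$ is its residual sum. Lemma 3.2 therefore gives

$$\mathbb E\,e^{\lambda S^A}\leqslant e^{\lambda^2n/8}\qquad\text{for every fixed }A\subseteq U\text{ and }\lambda\in\mathbb R. \tag{5}$$

Let $O=O(y)$ be the set of nodes in $U$ with label $0$. For $v\in R$ we claim that

$$P_v^{O}\geqslant P_v\qquad\text{and}\qquad P_v^{O}\geqslant P_v^U .$$

To see this, fix $y$ and hence $O$. The value $P_v^O$ is an average of the nondecreasing function $P_v$ over the labels on $O$, and the observed labels there are minimal. Likewise, $P_v^U$ is an average of the nondecreasing function $P_v^O$ over the labels on $U\setminus O$, and the observed labels there are maximal. Consequently

$$X_U\leqslant\sum_{v\in R}\big(2P_v^O-P_v-P_v^U\big)=S^\emptyset+S^U-2S^{O}.$$

The set $O$ is random, but summing (5) over its possible values gives $\mathbb Ee^{-\lambda S^O}\leqslant2^{|U|}e^{\lambda^2n/8}$. Hölder's inequality with exponents $4,4,2$ now yields, for $\lambda\geqslant0$,

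$$\mathbb E\exp\Big(\frac{\lambda X_U}4-\frac{|U|\log2}2\Big)\leqslant e^{\lambda^2n/8}.$$

Finally, let $s$ be uniform on $[0,t]$ and let $U$ be an $s$-random subset of $V$. Then $\mathbb E_{s,U}|U|=nt/2$. Also $\mathbb E_{s,U}X_U\geqslant nb_t/2$, because each node avoids $U$ with probability $1-s\geqslant1/2$. Averaging the exponent by Jensen's inequality gives

$$\mathbb E\,e^{\lambda nb_t/8}\leqslant\exp\big(\lambda^2n/8+nt/4\big).$$

Markov's inequality with $\lambda=\beta/2$ proves (4). □

## 4 PAC Analysis

This section turns Theorem 3.1 into sample complexity bounds. We first study a smoothed prediction rule. It attains the optimal rate, and it is also our tool for analyzing MLE.

### 4.1 Convergence Rates of the Smoothed Rule

For a strictly positive distribution $Q$ and $0<t\leqslant1$, define the *smoothed rule*

$$\hat P_v=\frac1t\int_0^t\mathbb E_U\,Q_v^U\,ds, \tag{6}$$

where $U$ is an $s$-random subset of $V\setminus\{v\}$. The rule hides a few labels at random, predicts with $Q$, and averages the predictions. It is leave-one-out.

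**Lemma 4.1.** *Let $P$ be strictly positive and homophilous, and let $y\sim P$. Then*

$$\mathbb E\,\mathrm{err}(\hat P,P)\leqslant\frac t2+\sqrt{\frac{\mathrm{KL}(P\|Q)}{2nt}} . \tag{7}$$

*If $P\leqslant e^kQ$, then for every $\beta>0$,*

$$\mathbb P\big[\mathrm{err}(\hat P,P)>2\beta\big]\leqslant\mathbb P[b_t>\beta]+\exp\Big(\frac{k-nt\beta^2}2\Big). \tag{8}$$

**Proof**

Let $D(y)=\sum_v\int_0^1\mathbb E_U(Q_v^U-P_v^U)^2\,ds$. The triangle and Cauchy–Schwarz inequalities give

$$\mathrm{err}(\hat P,P)\leqslant b_t+\sqrt{D/(nt)} . \tag{9}$$

Give the nodes independent uniform marks in $[0,1]$ and list them by decreasing mark. If $v$ has mark $s$, the nodes after it form an $s$-random subset of $V\setminus\{v\}$. Hence $D$ is the average over orderings of $\sum_i\Delta_i^2$, where $\Delta_i$ is the difference between the probabilities under $Q$ and $P$ that the $i$th label is $1$, given the earlier labels.

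For each ordering, Pinsker's inequality and the chain rule give $\mathbb E\sum_i\Delta_i^2\leqslant\mathrm{KL}(P\|Q)/2$. With (3) and (9), this proves (7).

For (8), fix an ordering. Let $p_i,q_i$ be the conditional laws of the $i$th label under $P$ and $Q$, and let $\rho_i=\sum_a\sqrt{p_i(a)q_i(a)}$. Then $\rho_i\leqslant\sqrt{1-\Delta_i^2}\leqslant e^{-\Delta_i^2/2}$. Taking conditional expectations from the last label to the first gives

$$\mathbb E\Big[\sqrt{Q(y)/P(y)}\,\prod_i\rho_i^{-1}\Big]=1 .$$

Since $Q/P\geqslant e^{-k}$, we obtain $\mathbb E\exp(\sum_i\Delta_i^2/2)\leqslant e^{k/2}$. By Jensen's inequality over orderings, $\mathbb Ee^{D/2}\leqslant e^{k/2}$. Markov's inequality and (9) complete the proof. □

### 4.2 Sample Complexity Bounds

From now on $Q$ and $k$ are as in Definition 2.2.

**Theorem 4.1 (Optimal Sample Complexity).** *Under Assumption 2.1, the smoothed rule with $t=\min\{1,(k/n)^{1/3}\}$ satisfies, for every $\theta^*\in\Theta$,*

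$$\mathbb E\,\mathrm{err}(\hat P,P_{\theta^*})\leqslant\frac54\Big(\frac kn\Big)^{1/3}.$$

*For $\varepsilon,\delta\in(0,1)$, the smoothed rule with $t=\varepsilon\delta/2$ has error at most $\varepsilon$ with probability at least $1-\delta$ whenever*

$$n\geqslant\frac{8\,(k+2\log(2/\delta))}{\varepsilon^3\delta}.$$

**Proof**

The first claim is trivial for $k>n$. Otherwise it follows from (7), since $\mathrm{KL}(P_{\theta^*}\|Q)\leqslant k$ and $1/2+1/\sqrt2<5/4$.

For the second claim, use (8) with $\beta=\varepsilon/2$. The first term is at most $t/\varepsilon=\delta/2$ by (3) and Markov's inequality. The second is at most $\delta/2$ by the condition on $n$. □

Because marginals remain homophilous, the network need not be fully labeled.

**Corollary 4.1 (Partly Labeled Networks).** *Under Assumption 2.1, suppose that only the labels of a uniformly random set $L$ of $\ell<n$ nodes are observed, with $L$ independent of $y$. There are estimates $\hat P_v$, computed from $(L,y_L)$, such that*

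$$\mathbb E\,\frac1{n-\ell}\sum_{v\notin L}\big|\hat P_v-P_{\theta^*}(y_v=1\mid y_L)\big|\leqslant\frac54\Big(\frac k{\ell+1}\Big)^{1/3}.$$

**Proof**

For $v\notin L$, apply (6) to the marginal of $Q$ on $W=L\cup\{v\}$, with $t=\min\{1,(k/(\ell+1))^{1/3}\}$. If $v$ is uniform outside $L$, then given $W$ it is uniform in $W$. The marginal of $P_{\theta^*}$ on $W$ is homophilous and is at most $e^k$ times that of $Q$. So (7) applies with $\ell+1$ nodes. □

The next theorem treats MLE over $\Theta$, with no smoothing. The idea is that every model which gives the data high likelihood must agree with the smoothed rule.

**Theorem 4.2 (MLE Sample Complexity).** *Under Assumption 2.1, let $\hat\theta\in\Theta$ be the MLE, or any estimate with $P_{\hat\theta}(y)\geqslant P_{\theta^*}(y)$. For $\varepsilon,\delta\in(0,1)$, we have $\mathrm{err}(P_{\hat\theta},P_{\theta^*})\leqslant\varepsilon$ with probability at least $1-\delta$ whenever*

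$$n\geqslant\frac{3\cdot10^4\,(k+\log(4/\delta))}{\varepsilon^4}.$$

*If the models differ only in their node potentials, then $n\geqslant13(k+\log(4/\delta))/\varepsilon^2$ suffices.*

**Proof**

Put $\beta=\varepsilon/5$, and let $\theta'=\theta'(y)\in\Theta_0$ cover $\hat\theta$. The conditional log-odds under $\theta'$ and $\hat\theta$ differ by at most $2/n$. Hence

$$\mathrm{err}(P_{\hat\theta},P_{\theta'})\leqslant\frac1{2n}\leqslant\beta,\qquad P_{\theta^*}(y)\leqslant e\,P_{\theta'}(y). \tag{10}$$

It remains to show that $\mathrm{err}(P_{\theta'},P_{\theta^*})\leqslant4\beta$ with probability at least $1-\delta$.

Let $\hat P$ be the smoothed rule with $t=\beta^2/16$, and let $F_\theta=\{y:\mathrm{err}(\hat P,P_\theta)>2\beta\}$. By (4) and (8), every $\theta\in\Theta$ satisfies

$$P_\theta(F_\theta)\leqslant e^{-n\beta^2/64}+e^{k/2-n\beta^4/32}\leqslant 2e^{k/2-n\beta^4/32}=:\eta .$$

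By (10),

$$P_{\theta^*}\big[y\in F_{\theta'(y)}\big]\leqslant e\sum_{\theta\in\Theta_0}P_\theta(F_\theta)\leqslant e^k\eta .$$

If $y$ lies in neither $F_{\theta^*}$ nor $F_{\theta'(y)}$, the triangle inequality gives $\mathrm{err}(P_{\theta'},P_{\theta^*})\leqslant4\beta$. The failure probability is at most

$$(1+e^k)\eta\leqslant4\exp\Big(\frac{3k}2-\frac{n\varepsilon^4}{20000}\Big)\leqslant\delta .$$

For the last claim, write $S_{\theta,A}=\sum_{v\in A}(y_v-(P_\theta)_v)$. Lemma 3.2, applied conditionally on the labels outside $A$, gives $P_\theta[\pm S_{\theta,A}>n\beta]\leqslant e^{-2n\beta^2}$ for each sign.

Fix $\theta\in\Theta_0$. Since only node potentials differ, the set $A=\{v:(P_\theta)_v>(P_{\theta^*})_v\}$ does not depend on $y$, and

$$n\,\mathrm{err}(P_\theta,P_{\theta^*})=S_{\theta^*,A}-S_{\theta,A}+S_{\theta,V\setminus A}-S_{\theta^*,V\setminus A}.$$

If the error exceeds $4\beta$, one of the four signed terms exceeds $n\beta$. On the event $\theta'(y)=\theta$, we bound the two terms indexed by $\theta$ through (10). Summing over $\Theta_0$, the failure probability is at most $N(2+2e)e^{-2n\beta^2}\leqslant3e^{k-2n\varepsilon^2/25}\leqslant\delta$. □

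For more than two labels we compare labels two at a time, in the manner of the swap moves of Boykov et al. (2001).

**Theorem 4.3 (Many Labels).** *Under Assumption 2.1 with $q$ labels, there is a leave-one-out rule such that, for every $\theta^*\in\Theta$,*

$$\mathbb E\,\mathrm{err}(\hat P,P_{\theta^*})\leqslant2(q-1)\Big(\frac{qk}n\Big)^{1/3}.$$

**Proof**

We may assume $t=(qk/n)^{1/3}\leqslant1$. Write $P=P_{\theta^*}$, and let $p_v$ be the law of $y_v$ given $y_{-v}$.

Fix labels $a<b$. Let $z$ be the labeling $y$ with $a$ and $b$ merged into one symbol, and let $W_{ab}$ be the set of nodes carrying that symbol. Given $z$, the labels on $W_{ab}$ are binary, and $P(\cdot\mid z)$ is homophilous.

If $y_v\in\{a,b\}$, then $y_{-v}$ determines $z$. Let $\hat\pi_v^{ab}(y_{-v})$ be the estimate of the probability of $a$ at $v$ that rule (6) makes from $Q(\cdot\mid z)$ for this $z$. Its target is $\pi_v^{ab}=p_v(a)/(p_v(a)+p_v(b))$.

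By the chain rule, the mean over $z$ of $\mathrm{KL}(P(\cdot\mid z)\|Q(\cdot\mid z))$ is at most $k$. So (7) and Cauchy–Schwarz give

$$\mathbb E\sum_{v\in W_{ab}}|\hat\pi_v^{ab}-\pi_v^{ab}|\leqslant\frac t2\,\mathbb E|W_{ab}|+\sqrt{\frac{k\,\mathbb E|W_{ab}|}{2t}} . \tag{11}$$

For a distribution $w$ on labels, define

$$h_v^{ab}(w)=w(a)-(w(a)+w(b))\hat\pi_v^{ab},\qquad h_v(w)=\sum_{a<b}|h_v^{ab}(w)|,$$

and let $\hat P_v$ be a minimizer of $h_v$. For any two distributions $w,w'$,

$$w(a)w'(b)-w(b)w'(a)=(w'(a)+w'(b))\,h_v^{ab}(w)-(w(a)+w(b))\,h_v^{ab}(w').$$

Also $w(a)-w'(a)=\sum_b(w(a)w'(b)-w(b)w'(a))$. Therefore the total variation distance between $w$ and $w'$ is at most $h_v(w)+h_v(w')$. In particular, $\hat P_v$ is within $2h_v(p_v)$ of $p_v$.

Since $\hat\pi_v^{ab}$ and $\pi_v^{ab}$ depend only on $y_{-v}$, the quantity $\mathbb E\sum_v|h_v^{ab}(p_v)|$ equals the left side of (11). We sum over the $q(q-1)/2$ pairs, using $\sum_{a<b}|W_{ab}|=(q-1)n$ and Cauchy–Schwarz, and obtain

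$$\mathbb E\,\mathrm{err}(\hat P,P)\leqslant(q-1)\Big(t+\sqrt{\frac{qk}{nt}}\Big)=2(q-1)t .$$

□

### 4.3 Lower Bounds

We first show that the exponent $1/3$ is optimal, even among rules that read $y_v$ when estimating $P_v$. The argument is Assouad's method (see Tsybakov, 2009), applied to parities that are masked by a weak attraction.

**Theorem 4.4 (Minimax Lower Bound).** *For all integers $1\leqslant r\leqslant n$, there is a homophilous log-linear family of $2^r$ models on $n$ nodes, so that $k\leqslant 1+r\log 2$, for which every rule has*

$$\max_{\theta}\ \mathbb E_\theta\,\mathrm{err}(\hat P,P_\theta)\geqslant\frac1{108}\Big(\frac rn\Big)^{1/3}.$$

**Proof**

Let $m$ be the largest odd integer with $rm^3\leqslant n$. Then $3m\geqslant m+2>(n/r)^{1/3}$. Form $r$ groups, each consisting of $m^2$ disjoint cliques of size $m$. The remaining nodes carry independent fair labels.

Put $\sigma_v=2y_v-1$. For $\theta\in\{-1,1\}^r$, give each clique $c$ in group $j$ the potential

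$$\exp\Big\{\frac1{4m}\Big(\sum_{v\in c}\sigma_v\Big)^2+\frac{\theta_j}{2m}\prod_{v\in c}\sigma_v\Big\}.$$

The conditional log-odds at $v\in c$ are

$$\frac1m\Big(\sum_{u\in c\setminus\{v\}}\sigma_u+\theta_j\prod_{u\in c\setminus\{v\}}\sigma_u\Big).$$

Raising one $\sigma_u$ adds $2$ to the sum and changes the product term by $\pm2$, so the model is homophilous. The log-odds lie in $[-1,1]$, where the logistic function has slope above $1/6$. Thus changing the sign of $\theta_j$ changes $P_v$ by at least $1/(3m)$, for every $y$ and each of the $m^3$ nodes of group $j$.

Since $m$ is odd, flipping all labels of a clique reverses its parity and preserves the squared sum. So the partition function does not depend on $\theta$, and the parity has mean $\theta_j\tanh(1/(2m))$. Two models that differ only in $\theta_j$ therefore have divergence

$$m^2\cdot\frac1m\tanh\frac1{2m}\leqslant\frac12 .$$

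By Pinsker's inequality, their overlap $\sum_y\min\{P_\theta(y),P_{\theta'}(y)\}$ is at least $1/2$.

For any rule, the expected total errors on group $j$ under these two models add up to at least $\frac12\cdot m^3\cdot\frac1{3m}=m^2/6$. Averaging over $\theta$ and summing over groups, the expected error is at least $rm^2/(12n)\geqslant(r/n)^{1/3}/108$. □

**Proposition 4.1 (Homophily Cannot Be Dropped).** *For every even $n$, there are two pairwise Markov networks such that every rule has expected error at least $0.08$ under one of them.*

**Proof**

Let $J=\sum_vy_v-n/2$ and $P_\pm(y)\propto\exp(-J^2\pm J)$. The two partition functions are equal by symmetry, so $P_+=P_-$ on $\{J=0\}$. The middle binomial coefficient is the largest, so this event has probability at least $(\sum_{j\in\mathbb Z}e^{-j^2+j})^{-1}>0.43$.

On this event the conditional log-odds are $-1\pm1$ at nodes labeled $0$ and $1\pm1$ at nodes labeled $1$. Hence $|(P_+)_v-(P_-)_v|>0.38$ for all $v$. The two expected errors add up to more than $0.43\cdot0.38>0.16$. □

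**Proposition 4.2 (Failure of Pseudolikelihood).** *For every $n\geqslant 3$, there is a pairwise homophilous family with four parameters and $k=O(\log n)$, and a true parameter $\theta^*$, such that MPLE has error at least $0.49$ on every labeling.*

**Proof**

Let $V=\{1,\dots,n\}$ and

$$P_\theta(y)\propto\exp\Big\{\theta_0\sum_{u<v}\big((u-v)^2-1\big)y_uy_v+\sum_v(\theta_1+\theta_2v+\theta_3v^2)y_v\Big\},$$

with $\Theta=\{\theta:\theta_0\geqslant0,\ \|\theta\|_1\leqslant60n^3\}$ and $\theta^*=0$. All couplings are nonnegative, and (2) gives $k=O(\log n)$.

Given $y$, the function $g(v)=\sum_{u\in V}((u-v)^2-1)y_u$ is a quadratic polynomial in $v$. The conditional log-odds at $v$ equal

$$\theta_0\,(g(v)+y_v)+\theta_1+\theta_2v+\theta_3v^2 .$$

Choose $\theta_0=10$ and $\theta_1+\theta_2v+\theta_3v^2=-10g(v)-5$. This parameter has $\|\theta\|_1\leqslant15+10n+20n^2+10n^3$, so it lies in $\Theta$. Its log-odds are $10y_v-5$, so it gives every observed label conditional probability above $0.99$.

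A maximizer of $\prod_vP_\theta(y_v\mid y_{-v})$ therefore has conditional probabilities whose geometric mean, and hence whose arithmetic mean, exceeds $0.99$. The true values are all $1/2$. □

### 4.4 Discussion of the Bounds

Theorems 4.1 and 4.4 determine the worst-case price of homophilous dependence. Independent labels need order $k/\varepsilon^2$ nodes, and homophilous labels need order $k/\varepsilon^3$. The price is one factor of $1/\varepsilon$, whatever the graph.

The factor $d^{\lambda^*}$ of He and Zhang (2014) does not appear, and neither does the exponential in the width of Dagan et al. (2021a, 2021b). For example, take a fixed homophilous template with bounded weights, features and clique size. Then (2) gives $k=O(r\log n)$ on every graph, including the complete graph. When the width is bounded and the model is pairwise, the bounds of Dagan et al. depend better on $\varepsilon$ and also allow repulsion. Proposition 4.2 shows that their estimator cannot reach the present setting. On that family, MLE has error $O((\log n/n)^{1/4})$ with high probability.

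Our bounds concern conditional distributions because parameters need not be learnable here. If a coupling is large enough that all labels agree, the data cannot reveal its value. A separation condition restores parameter recovery. If at the observed labeling $\mathrm{err}(P_\theta,P_{\theta'})\geqslant C\|\theta-\theta'\|_2$ for all $\theta,\theta'\in\Theta$, then the conclusion of Theorem 4.2 gives $\|\hat\theta-\theta^*\|_2\leqslant\varepsilon/C$.

### 4.5 Consistency of MLE

Applying Theorem 4.2 with fixed $\varepsilon$ and $\delta$ gives the following statement. The networks in the sequence need not be related to one another.

**Theorem 4.5 (MLE Consistency).** *For any sequence of binary homophilous families with $n\to\infty$ and $k/n\to0$, the error $\mathrm{err}(P_{\hat\theta},P_{\theta^*})$ of MLE tends to zero in probability, uniformly in $\theta^*$.*

By (2), for fixed $r$ and bounded clique size this allows weights and features as large as $e^{o(n)}$. By Theorem 4.4, the condition $k/n\to0$ cannot be weakened for any estimator.

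## 5 Concluding Remarks

We proved that homophily alone makes the conditional distributions of a Markov network learnable from one labeling, and we found the minimax rate $(k/n)^{1/3}$. The main step bounds the total influence of single labels by $n/2$, for every graph and every interaction strength.

Three questions remain open. First, the exponent of $1/\varepsilon$ for MLE lies between $3$ and $4$, and our $\varepsilon^{-3}$ bound for the smoothed rule has a factor $1/\delta$. A sharper form of (4) would settle both points. Second, the lower bound uses cliques of size about $1/\varepsilon$, so pairwise homophilous models may admit the rate of independent data. Third, our results are statistical: both MLE and the smoothed rule involve partition functions, and we do not know whether a polynomial-time rule has the same guarantee.
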